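# Saturation of asymptotical regularization with convex penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** With the penalty $\frac12\|x\|^2$, asymptotical regularization of a linear ill-posed equation in Hilbert spaces has infinite qualification, whereas Tikhonov regularization has qualification one. We show that this ordering is reversed in the worst case over strongly convex penalties of any given condition number $1<\kappa<\infty$. For every compact operator whose consecutive singular values have ratio tending to one, the worst-case qualification $\nu_*$ lies strictly between $1/2$ and $1$. Moreover, $1-\nu_*\sim(\kappa-1)^2/32$ as $\kappa\to1$ and $\nu_*-1/2\sim\pi^2/\log^2\kappa$ as $\kappa\to\infty$. The lower bounds on $\nu_*$ hold for all bounded operators and give rates beyond $\sqrt\delta$ under the discrepancy principle. The upper bounds hold for every stopping rule. For the $L^2$–$L^1$ penalty we construct a problem satisfying all Hölder source conditions whose worst-case error is at least $c\sqrt\delta/|\log\delta|$, while Tikhonov regularization attains $O(\delta^{2/3})$. All results also cover the explicit Euler discretization with a sufficiently small constant step.

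**Keywords:** asymptotical regularization, convex penalty, Landweber iteration, qualification, saturation

## 1. Introduction

Consider the equation

$$Ax=y,\tag{1.1}$$

where $A:\mathcal X\to\mathcal Y$ is a bounded linear operator between real Hilbert spaces. Only data $y^\delta$ with $\|y^\delta-y\|\le\delta$ are available. When the range of $A$ is not closed, a solution $x^\dagger$ has to be approximated by a regularization method.

A classical way to compare such methods is through their qualification. This is the largest $\nu$ for which $x^\dagger\in\operatorname{Ran}((A^*A)^\nu)$ guarantees the error $O(\delta^{2\nu/(2\nu+1)})$. Tikhonov regularization has qualification one and saturates at $\delta^{2/3}$. Landweber iteration and its continuous version, Showalter's method, do not saturate at any Hölder order [4, 7]. The nonlinear version of Showalter's method was analysed in [19].

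To recover sparse or piecewise constant solutions, Zhong, Wang and Tong [21] inserted a strongly convex penalty $\Theta$ into this flow and used it as the inner scheme of a Newton method. For (1.1) their method reads

$$\frac{d\xi^\delta(t)}{dt}=A^*\big(y^\delta-Ax^\delta(t)\big),\qquad x^\delta(t)=\nabla\Theta^*(\xi^\delta(t)),\qquad \xi^\delta(0)=\xi_0,\tag{1.2}$$

and the explicit Euler scheme for (1.2) is the Landweber-type iteration of [11]. They proved convergence, and a rate under conditional stability. We ask how much of the infinite qualification of Showalter's method survives the insertion of $\Theta$. The corresponding source condition is

$$\xi^\dagger-\xi_0=(A^*A)^\nu w\quad\text{for some }\xi^\dagger\in\partial\Theta(x^\dagger),\ w\in\mathcal X.\tag{1.3}$$

The closest earlier results are those of Jin [10] and of Jin and Wang [12]. They give rates up to $O(\sqrt\delta)$ in norm, corresponding to $\nu=1/2$, for the iteration and for the flow. The estimates for inverse scale space and augmented Lagrangian methods in [6, 8] end at the same source condition. For Tikhonov regularization, in contrast, smoothness of $\Theta$ at $x^\dagger$ yields rates up to $O(\delta^{2/3})$ [9, 17]. Under further assumptions, one additional Bregman step goes beyond this [18]. We know of no result which decides, for general penalties, whether (1.2) attains these higher rates.

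The answer depends on the condition number $\kappa$ of the penalty, that is, the Lipschitz constant of $\nabla\Theta$ divided by its modulus of strong monotonicity. Showalter's method has $\kappa=1$, Huber-type smoothings of the $L^2$–$L^1$ penalty have $1<\kappa<\infty$, and non-smooth penalties have $\kappa=\infty$. Let $\nu_*$ be the qualification of (1.2) in the worst case over penalties with condition number at most $\kappa$. Let $A$ be any compact operator whose consecutive singular values have ratio tending to one, for instance integration on $L^2(0,1)$. For $1<\kappa<\infty$ we prove

$$1-\frac12\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^2\le\nu_*\le1-\frac{(\kappa-1)^2}{8(\kappa+1)(3\kappa-1)},\tag{1.4}$$

and we find the exact asymptotics at both ends:

$$1-\nu_*\sim\frac{(\kappa-1)^2}{32}\quad(\kappa\to1),\qquad\quad \nu_*-\frac12\sim\frac{\pi^2}{\log^2\kappa}\quad(\kappa\to\infty).\tag{1.5}$$

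Thus every penalty with $\kappa<\infty$ admits rates better than $\sqrt\delta$. On the other hand, there are penalties with $\kappa$ arbitrarily close to one for which (1.2) saturates *earlier* than Tikhonov regularization with the same penalty, however it is stopped. These penalties are constructed for the given operator. A separate example shows that, for the $L^2$–$L^1$ penalty of [21], no condition (1.3) guarantees an exponent better than $1/2$. Our positive results concern linear operators only, and we do not determine $\nu_*$ exactly for intermediate $\kappa$.

The proofs borrow several ideas. The gain over $\sqrt\delta$ comes from a perturbation argument in the spirit of Meyers [15]. It combines weighted maximal regularity inequalities (cf. [1]) with the quadratic constraints on gradients used in [14]. The counterexamples use smooth strongly convex interpolation as in [20]. Their trajectories move through infinitely many orthogonal directions, as in Baillon's example [2], and their exponents are reminiscent of the anomalous self-similarity in Barenblatt's equation [13].

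Section 2 fixes the setting and collects standard estimates. Section 3 proves the convergence rates, section 4 proves saturation, and section 5 treats the $L^2$–$L^1$ penalty.

## 2. Preliminaries on convex penalties and dual flows

We refer to [3] for convex analysis. We write $B=A^*A$ and

$$D_\xi\Theta(\bar x,x)=\Theta(\bar x)-\Theta(x)-\langle\xi,\bar x-x\rangle,\qquad\xi\in\partial\Theta(x).$$

The letters $c,C$ denote positive constants independent of time and of the noise.

For $0\le m<M$, let $\mathcal P(m,M)$ be the class of proper, lower semi-continuous, convex $\Theta$ for which $\nabla\Theta^*$ is $M$-Lipschitz on $\mathcal X$ and $\Theta^*-\frac m2\|\cdot\|^2$ is convex. Equivalently, $\Theta-\frac1{2M}\|\cdot\|^2$ is convex and, if $m>0$, $\nabla\Theta$ is $1/m$-Lipschitz. We put $\kappa=M/m\in(1,\infty]$.

We treat the flow and its Euler discretization together. Throughout, the step size $h$ is fixed and satisfies

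$$0\le hM\|A\|^2\le1.$$

Put $\underline t=t$ if $h=0$ and $\underline t=h\lfloor t/h\rfloor$ if $h>0$, and let $\mathbb T=\{\underline t:t\ge0\}$. The method is

$$\xi^\delta(t)=\xi_0+A^*\lambda^\delta(t),\qquad x^\delta(t)=\nabla\Theta^*(\xi^\delta(\underline t)),\qquad \lambda^\delta(t)=\int_0^ts^\delta,\qquad s^\delta=y^\delta-Ax^\delta.\tag{2.1}$$

For exact data we omit the superscript. Given $1<\tau_1\le\tau_2$, we stop at any $T_\delta\in\mathbb T$ with

$$\|s^\delta(T_\delta)\|\le\tau_2\delta,\qquad\|s^\delta(t)\|\ge\tau_1\delta\quad\text{for }t<T_\delta.\tag{2.2}$$

For a linear operator, algorithm 1 of [21] with parameters $\gamma,\tau$ is the case $h=0$, $\tau_1=\gamma\tau$, $\tau_2=\tau$.

The function $\lambda^\delta$ follows the gradient flow, or the gradient method, for the convex functional

$$d^\delta(\lambda)=\Theta^*(\xi_0+A^*\lambda)-\langle\lambda,y^\delta\rangle.$$

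The following properties are standard (cf. [5, 16]).

**Lemma 2.1.** *Let $\Theta\in\mathcal P(0,M)$. Let $t<t'$ belong to $\mathbb T$, put $\Delta=t'-t$, and let $\mu\in\mathcal Y$. Then:*

(a) *$\|s^\delta\|$ is non-increasing, and $\|\lambda^\delta(t)-\lambda(t)\|\le\delta t$.*

(b) *$d^\delta(\lambda^\delta(t))-d^\delta(\lambda^\delta(t'))\ge\int_{t+h}^{t'+h}\|s^\delta\|^2\ge\Delta\|s^\delta(t')\|^2$.*

(c) *$\Delta(\Delta-h)\|s^\delta(t')\|^2\le\|\lambda^\delta(t)-\mu\|^2+\Delta^2\|\nabla d^\delta(\mu)\|^2$.*

(d) *If $\mu$ minimizes $d$, then $\|\lambda(t')-\mu\|\le\|\lambda(t)-\mu\|$.*

**Proof.** Let $h>0$, and write $\lambda_n,s_n,d_n$ for the noisy quantities at time $nh$. Cocoercivity of $\nabla d^\delta$ shows that $I-h\nabla d^\delta$ is non-expansive and that $\langle s_n,s_{n+1}\rangle\ge\|s_{n+1}\|^2$. This gives (a). It also gives (b), because $d_n-d_{n+1}\ge h\langle s_n,s_{n+1}\rangle$ by convexity. From $d_{n+1}\le d_n-\frac h2\|s_n\|^2$ and convexity we get

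$$\|\lambda_{n+1}-\mu\|^2\le\|\lambda_n-\mu\|^2-2h\,(d_{n+1}-d^\delta(\mu)).$$

For $h=0$, (a) follows from the monotonicity of $\nabla d^\delta$ and (b) from the chain rule. The last inequality is replaced by $\frac d{dt}\|\lambda^\delta-\mu\|^2\le-2(d^\delta(\lambda^\delta)-d^\delta(\mu))$.

Summing or integrating, and using (b), we obtain in both cases

$$\|\lambda^\delta(t')-\mu\|^2+2\Delta\big(d^\delta(\lambda^\delta(t'))-d^\delta(\mu)\big)+\Delta(\Delta-h)\|s^\delta(t')\|^2\le\|\lambda^\delta(t)-\mu\|^2.$$

This implies (d). By convexity the sum of the first two terms is at least $-\Delta^2\|\nabla d^\delta(\mu)\|^2$, which proves (c). $\square$

For $\Theta\in\mathcal P(m,M)$ and $\xi^\dagger\in\partial\Theta(x^\dagger)$ define

$$\psi(z)=\Theta^*(\xi^\dagger+z)-\Theta^*(\xi^\dagger)-\langle x^\dagger,z\rangle.$$

Then $\frac1{2M}\|\nabla\psi(z)\|^2\le\psi(z)\le\frac M2\|z\|^2$. Moreover,

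$$c_1\psi(z)+c_2\|\nabla\psi(z)\|^2+c_3\|z\|^2\le\langle\nabla\psi(z),z\rangle,\qquad z\in\mathcal X,\tag{2.3}$$

for each of the two choices

$$(c_1,c_2,c_3)=\Big(0,\frac1{M+m},\frac{mM}{M+m}\Big),\qquad(c_1,c_2,c_3)=\Big(1,\frac1{4M},\frac m4\Big).\tag{2.4}$$

The first is [16, theorem 2.1.12], whose proof is valid in Hilbert spaces. The second follows by averaging the standard lower bounds $\frac1{2M}\|\nabla\psi(z)\|^2$ and $\frac m2\|z\|^2$ for $\langle\nabla\psi(z),z\rangle-\psi(z)$.

For comparison we recall the estimate for Tikhonov regularization (cf. [9, 17, 18]). Let $x_\alpha^\delta$ minimize $\frac12\|Ax-y^\delta\|^2+\alpha(\Theta(x)-\langle\xi_0,x\rangle)$, and let (1.3) hold with $\nu=1$. Up to an additive constant, this functional equals $\frac12\|A(x+\alpha w)-y^\delta\|^2+\alpha D_{\xi^\dagger}\Theta(x,x^\dagger)$. Comparison with $x=x^\dagger-\alpha w$ gives

$$\frac1{2M}\|x_\alpha^\delta-x^\dagger\|^2\le\frac{\delta^2}{2\alpha}+D_{\xi^\dagger}\Theta(x^\dagger-\alpha w,x^\dagger).\tag{2.5}$$

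If the last term is $O(\alpha^2)$, as it always is for $m>0$, then $\alpha=\delta^{2/3}$ yields the error $O(\delta^{2/3})$.

## 3. Convergence rates of the asymptotical method

In this section $A$ is an arbitrary bounded operator and $\beta=2\nu-1$.

### 3.1. The noisy case

We first reduce the problem to exact data.

**Proposition 3.1.** *Let $\Theta\in\mathcal P(0,M)$ and $\beta\ge0$. Suppose that some $\lambda_\infty$ satisfies $\nabla\Theta^*(\xi_0+A^*\lambda_\infty)=x^\dagger$ and $\|\lambda(t)-\lambda_\infty\|=O(t^{-\beta/2})$. Then a stopping time (2.2) exists and, as $\delta\to0$, uniformly in the data,*

$$T_\delta=O\big(\delta^{-2/(2\nu+1)}\big),\qquad\|x^\delta(T_\delta)-x^\dagger\|=O\big(\delta^{2\nu/(2\nu+1)}\big).\tag{3.1}$$

**Proof.** Let $t_\delta$ be the first point of $\mathbb T$ with $t_\delta\ge\delta^{-2/(2+\beta)}$. By lemma 2.1(a),

$$\|\lambda^\delta(t)-\lambda_\infty\|\le Ct^{-\beta/2}+\delta t\le C_1\delta t,\qquad t\in\mathbb T,\ t\ge t_\delta.$$

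Put $t'=(n+1)t_\delta$ with $n\in\mathbb N$. Since $\|\nabla d^\delta(\lambda_\infty)\|\le\delta$ and $h\le t_\delta$, lemma 2.1(c) on $[t_\delta,t']$ gives

$$n(n-1)\|s^\delta(t')\|^2\le(C_1^2+n^2)\delta^2.$$

For a large $n$ independent of $\delta$, it follows that $\|s^\delta(t')\|<\tau_1\delta$. Hence $T_\delta$ exists and $T_\delta\le t'$.

On $[T_\delta,t']$ we have $\|s^\delta\|\le\tau_2\delta$. Therefore $\|\lambda^\delta(T_\delta)-\lambda_\infty\|\le(C_1+\tau_2)\delta t'$. Strong convexity of $\Theta$ now yields

$$M^{-1}\|x^\delta(T_\delta)-x^\dagger\|^2\le\langle\lambda^\delta(T_\delta)-\lambda_\infty,Ax^\delta(T_\delta)-y\rangle\le C\delta^2t_\delta,$$

which proves (3.1). $\square$

### 3.2. The noise-free case

Fix $0<\beta<1$, $c_1\ge0$ and $c_2,c_3>0$. For $\mathcal X$-valued functions $v,q$ put

$$I_T(v,q)=\int_0^Tt^\beta\langle q,v\rangle\,dt,\qquad N_T(v,q)^2=\int_0^Tt^\beta\Big(\frac{c_1t}{1+\beta}\langle Bq,q\rangle+c_2\|q\|^2+c_3\|v\|^2\Big)dt.$$

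Inequality (2.3) will bound $I_T$ from below along the trajectory. The following condition gives a competing bound from above.

**Assumption 3.2.** There exist $\vartheta\in(0,1)$ and a function $\omega:(0,\infty)\to[0,\infty)$, continuously differentiable apart from finitely many downward jumps, such that $\omega(t)=O(1/t)$ as $t\to0$ and

$$\omega'+\frac{\beta\omega}t+\frac{(\omega-1/2)^2}{a}\le\vartheta c_3,\qquad\text{where }a(t)=\vartheta\Big(\frac{c_1t}{1+\beta}+c_2\Big).\tag{3.2}$$

**Lemma 3.3.** *Under assumption 3.2, if $q\in L^2(0,T;\mathcal X)$ and $v(t)=-B\int_0^tq$, then $I_T(v,q)\le\vartheta N_T(v,q)^2$.*

**Proof.** Let $u\in H^1(0,T)$ be scalar with $u(0)=0$. By Young's inequality and (3.2),

$$(t^\beta\omega u^2)'=t^\beta\Big[\Big(\omega'+\frac{\beta\omega}t\Big)u^2+2\Big(\omega-\frac12\Big)uu'+uu'\Big]\le t^\beta\big[a\,u'^2+\vartheta c_3u^2+uu'\big].$$

The function $t^\beta\omega u^2$ is non-negative and jumps only downwards. It tends to zero at $t=0$, since $u^2=O(t)$. Hence, for every $T>0$,

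$$-\int_0^Tt^\beta uu'\,dt\le\int_0^Tt^\beta\big(a\,u'^2+\vartheta c_3u^2\big)dt.$$

The substitution $v(t)=u(\sigma t)$, $q(t)=-u'(\sigma t)$ gives the assertion when $B$ is a scalar $\sigma>0$, and the case $\sigma=0$ is trivial. Expansion in eigenvectors extends it to non-negative self-adjoint $B$ with finite spectrum. For fixed $q$ and $T$, both sides depend continuously on $B$ in operator norm. The spectral theorem therefore gives the general case. $\square$

**Proposition 3.4.** *Let $\Theta\in\mathcal P(0,M)$, and let (1.3), (2.3) and assumption 3.2 hold with $\beta=2\nu-1\in(0,1)$. Then $\|x(t)-x^\dagger\|=O(t^{-\nu})$, and (3.1) holds.*

**Proof.** Put $z=\xi-\xi^\dagger$, $\bar z(t)=z(\underline t)$ and $p=x-x^\dagger=\nabla\psi(\bar z)$. Then $z'=-Bp$ and $s=-Ap$.

Since $\nu>1/2$, we can write $\xi^\dagger-\xi_0=A^*\lambda^\dagger$. The element $\lambda^\dagger$ minimizes $d$, and $\psi(z(t))=d(\lambda(t))-d(\lambda^\dagger)$. Lemma 2.1(a) and (c) give $\|s(t)\|\le C/(1+t)$. Together with lemma 2.1(b), this yields

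$$\|z(t)-\bar z(t)\|\le\frac C{1+t},\qquad\psi(\bar z(t))\ge\int_t^\infty\langle Bp,p\rangle-\frac C{(1+t)^2}.\tag{3.3}$$

Insert $\bar z(t)$ in (2.3), multiply by $t^\beta$ and integrate. Using (3.3), Fubini's theorem and $\beta<1$, we obtain

$$N_T(\bar z,p)^2\le I_T(\bar z,p)+C.\tag{3.4}$$

Next let $\hat z(t)=e^{-tB}z(0)$. By (1.3) and the spectral theorem,

$$\int_0^\infty t^\beta\big(\|\hat z\|^2+t\langle B\hat z,\hat z\rangle\big)dt\le C\|w\|^2.$$

The pair $v=z-\hat z$, $q=p-\hat z$ satisfies the hypothesis of lemma 3.3. By the last estimate and (3.3), its distance from $(\bar z,p)$ in the norm $N_T$ is bounded uniformly in $T$. The bilinear form $I_T$ is also bounded with respect to $N_T$, uniformly in $T$. For $N=N_T(\bar z,p)$, inequality (3.4) therefore gives

$$N^2\le\vartheta(N+C)^2+C(N+1).$$

As $\vartheta<1$, the quantity $N$ is bounded uniformly in $T$. In particular $\int_0^\infty t^\beta\psi(\bar z)\,dt<\infty$.

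Since $\psi(\bar z)$ is non-increasing, $\psi(\bar z(t))=O(t^{-1-\beta})$, and hence $\|p(t)\|=O(t^{-\nu})$. Lemma 2.1(b) gives $t\|s(2t)\|^2\le\psi(z(t))$ for $t\in\mathbb T$, so that $\|s(t)\|=O(t^{-1-\beta/2})$. Thus $\lambda(t)$ converges at the rate $O(t^{-\beta/2})$. Its limit satisfies the hypotheses of proposition 3.1, because $x(t)\to x^\dagger$. $\square$

**Theorem 3.5.** *Let $A$ be bounded, let $\Theta\in\mathcal P(m,M)$, and let $x^\dagger$ solve (1.1) and satisfy (1.3). Then (3.1) holds in each of the following cases:*

(i) *$\nu=\frac12$;*

(ii) *$\kappa<\infty$ and $\frac12<\nu<1-\frac12\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^2$;*

(iii) *$\kappa_\varepsilon\le\kappa<\infty$ and $\frac12<\nu\le\frac12+\frac{\pi^2-\varepsilon}{\log^2\kappa}$, where $\varepsilon>0$ is arbitrary and $\kappa_\varepsilon$ depends only on $\varepsilon$.*

**Proof.** Case (i) is the known rate [10, 12]. It follows from lemma 2.1(d) and proposition 3.1. In the other cases it suffices to verify assumption 3.2.

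(ii) Use the first triple in (2.4), and put

$$\vartheta=\frac{\beta(M+m)}{2(2-\beta)\sqrt{mM}}.$$

The hypothesis on $\nu$ says that $\beta<4\sqrt\kappa/(1+\sqrt\kappa)^2$, which is equivalent to $\vartheta<1$. The function $a$ is constant, and $a\sqrt{mM}=\frac\beta{2(2-\beta)}<\frac12$. Hence

$$\omega(t)=\frac12-a\sqrt{mM}+\frac{a(1-\beta)}t$$

is positive. On the left of (3.2) the terms in $t^{-2}$ cancel, and the coefficient of $t^{-1}$ is $\frac\beta2-(2-\beta)a\sqrt{mM}=0$. The constant term is $amM=\vartheta c_3$. So (3.2) holds with equality.

(iii) Use the second triple in (2.4). Choose $\vartheta\in(\frac12,1)$ with $\vartheta^4\pi^2>\pi^2-\varepsilon$, and put

$$t_0=\frac1{16M},\qquad t_1=\frac6m,\qquad\Omega=\frac{\vartheta\pi}{\log(96\kappa)},\qquad L=\frac{1+\beta}\vartheta.$$

For large $\kappa$ we have $\beta\le2\vartheta^2\Omega^2\le\frac12$. Define

$$\omega(t)=\begin{cases}t_0/t,&t<t_0,\\[2pt] \dfrac12-\dfrac\Omega L\tan\Big(\Omega\log\dfrac t{\sqrt{t_0t_1}}\Big),&t_0\le t<t_1,\\[6pt]0,&t\ge t_1.\end{cases}$$

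The argument of the tangent has modulus at most $\vartheta\pi/2$. Thus $\omega\to\frac12$ uniformly on $[t_0,t_1)$ as $\kappa\to\infty$, and both jumps are downward for large $\kappa$. Since $t/a(t)\le\min\{L,8Mt\}$, it is enough to check

$$t\omega'+\beta\omega+\min\{L,8Mt\}\Big(\omega-\frac12\Big)^2\le\frac{\vartheta mt}4.$$

For $t<t_0$ the left side is at most $(\beta-\frac12)\omega\le0$. For $t_0<t<t_1$ it is at most

$$\beta\omega-\frac{\Omega^2}L\le\frac{\Omega^2}L\big(2\vartheta(1+\beta)\omega-1\big),$$

which is negative for large $\kappa$. For $t>t_1$ it is at most $L/4\le3/4\le\vartheta mt/4$. $\square$

**Remark 3.6.** Smoothness of $\Theta$ entered only through (2.3), which is a condition at the solution. For example, let $\Theta(x)=\frac12\|x\|_{L^2}^2+\|x\|_{L^1}$ on a bounded domain, and let $|x^\dagger|\ge b>0$ almost everywhere. Then $\nabla\psi(z)$ is the pointwise product of $z$ with a function taking values in $[b/(b+2),1]$. Hence (2.3) holds for the first triple with $m=b/(b+2)$ and $M=1$, and case (ii) applies with $\kappa=1+2/b$.

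## 4. Saturation of the asymptotical method

In this section $m>0$, and we impose the following condition.

**Assumption 4.1.** The operator $A$ is compact and of infinite rank, and the positive eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ of $B$ satisfy $\sigma_{j+1}/\sigma_j\to1$.

Let $\varphi_j$ be corresponding orthonormal eigenvectors. We prescribe a trajectory whose error at time $t$ has size $t^{-\nu}$ and is carried by eigenvalues of size $1/t$. We then construct a penalty that produces it.

### 4.1. Self-similar trajectories

For $\nu>0$ and a real function $Z$ of $r\in\mathbb R$, put

$$\Pi=e^{-r}(\nu Z-Z'),\qquad P=\Pi-mZ,\qquad Q=MZ-\Pi,\qquad K(\theta)=\int_{\mathbb R}P(r+\theta)Q(r)\,dr,\tag{4.1}$$

and define

$$\mathcal SK(\theta)=K(0)\cosh\nu\theta+\nu^{-1}K'(0)\sinh\nu\theta-K(\theta).$$

We call $Z\in C_c^\infty(\mathbb R)$ a *$\nu$-profile* if, for some $c_*>0$,

$$\mathcal SK(\theta)\ge c_*(\cosh\nu\theta-1)\qquad\text{for all }\theta\in\mathbb R.\tag{4.2}$$

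Replacing $(Z,m,M)$ by $(Z(\cdot+r_0),e^{r_0}m,e^{r_0}M)$ multiplies $K$ by $e^{2r_0}$. The existence of a $\nu$-profile therefore depends only on $\nu$ and $\kappa$.

The function $\phi=\mathcal SK$ solves $\phi''-\nu^2\phi=\nu^2K-K''$ with $\phi(0)=\phi'(0)=0$. Variation of constants gives

$$|\mathcal SK(\theta)|\le\big(\|K\|_\infty+\nu^{-2}\|K''\|_\infty\big)(\cosh\nu\theta-1).\tag{4.3}$$

We also use the filter $g_\sigma(t)=1-e^{-\sigma t}$ if $h=0$, and $g_\sigma(t)=1-(1-h\sigma)^{t/h}$ if $h>0$. For $t\in\mathbb T$ and $h\sigma\le1$ it satisfies $1-e^{-\sigma t}\le g_\sigma(t)\le1$.

**Proposition 4.2.** *Let assumption 4.1 hold, and suppose that a $\nu$-profile exists. Then there are $\Theta\in\mathcal P(m,M)$ and $x^\dagger$ such that $x^\dagger$ and $\xi^\dagger=\nabla\Theta(x^\dagger)$ are finite linear combinations of the $\varphi_j$ and, for $\xi_0=0$ and all small $\delta$,*

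$$\sup_{\|y^\delta-Ax^\dagger\|\le\delta}\ \inf_{t\ge0}\|x^\delta(t)-x^\dagger\|\ge c\,\delta^{2\nu/(2\nu+1)}.\tag{4.4}$$

**Proof.** *Step 1: the trajectory.* Put $r_j=\log\sigma_{2j}$ and $\eta_j=r_j-r_{j+1}$, so that $r_j\to-\infty$ and $\eta_j\to0$. For $U\in C_c^\infty(\mathbb R)$ define the finite sum

$$J_\theta U=\sum_j\sqrt{\eta_j}\,U(r_j+\theta)\varphi_{2j}.$$

Then $\partial_\theta J_\theta U=J_\theta U'$ and $BJ_\theta U=e^{-\theta}J_\theta(e^rU)$. For $U,V\in C_c^\infty(\mathbb R)$ we also have

$$\langle J_\theta U,J_{\theta'}V\rangle=\int_{\mathbb R}U(r+\theta)V(r+\theta')\,dr+o(1),\tag{4.5}$$

uniformly as $\min\{\theta,\theta'\}\to\infty$. Indeed, the left side is a Riemann sum, the integrand has uniformly bounded variation, and the mesh on its support tends to zero.

With $t=e^\theta$, set

$$z(t)=t^{-\nu}J_\theta Z,\qquad\tilde p(t)=t^{-\nu}J_\theta\Pi,\qquad p(t)=\int_0^1\tilde p(t+h\zeta)\,d\zeta.$$

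The definition of $\Pi$ gives $z'=-B\tilde p$. Hence

$$z'=-Bp\quad\text{if }h=0,\qquad z(t+h)=z(t)-hBp(t)\quad\text{if }h>0.\tag{4.6}$$

By (4.5), the $i$th derivative of $\tilde p$ is $O(t^{-\nu-i})$. Therefore

$$\|p-\tilde p\|+t\|p'-\tilde p'\|=O(t^{-\nu-1}),\qquad t^\nu\|p(t)\|\to\|\Pi\|_{L^2}>0.\tag{4.7}$$

Here $\Pi\neq0$, because $Z$ is non-zero and has compact support.

*Step 2: convex interpolation.* Put $P_\theta=p(t)-mz(t)$ and $Q_\theta=Mz(t)-p(t)$, and let a dot denote $\partial_\theta$. By (4.5) and (4.7),

$$\langle\dot P_\theta,\dot Q_{\theta'}\rangle=\partial_\theta\partial_{\theta'}\big[e^{-\nu(\theta+\theta')}K(\theta-\theta')\big]+o(1)\,e^{-\nu(\theta+\theta')}.\tag{4.8}$$

Choose $\theta_0$ so large that $|o(1)|\le c_*\nu^2$ for $\theta,\theta'\ge\theta_0$, and that $\|p(t)\|\ge ct^{-\nu}$ for $t\ge t_0:=e^{\theta_0}$. With $f_\theta=-\int_\theta^\infty\langle P_\zeta,\dot Q_\zeta\rangle\,d\zeta$ we have

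$$f_{\theta'}-f_\theta-\langle P_\theta,Q_{\theta'}-Q_\theta\rangle=\int_\theta^{\theta'}\!\!\int_\theta^{\zeta'}\langle\dot P_\zeta,\dot Q_{\zeta'}\rangle\,d\zeta\,d\zeta'.\tag{4.9}$$

The main term of (4.8) contributes to this integral

$$\frac{\nu K(0)+K'(0)}{2\nu}e^{-2\nu\theta'}+\frac{\nu K(0)-K'(0)}{2\nu}e^{-2\nu\theta}-e^{-\nu(\theta+\theta')}K(\theta-\theta')=e^{-\nu(\theta+\theta')}\mathcal SK(\theta-\theta').$$

The contribution of the remainder is at most

$$\frac{c_*}2\big(e^{-\nu\theta}-e^{-\nu\theta'}\big)^2=c_*e^{-\nu(\theta+\theta')}\big(\cosh\nu(\theta-\theta')-1\big)$$

in modulus. By (4.2), the expression (4.9) is non-negative for all $\theta,\theta'\ge\theta_0$. Consequently the continuous convex function

$$f(v)=\sup_{\theta\ge\theta_0}\{f_\theta+\langle P_\theta,v-Q_\theta\rangle\}$$

satisfies $f(Q_\theta)=f_\theta$ and $P_\theta\in\partial f(Q_\theta)$.

*Step 3: the penalty.* Define

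$$\psi(z)=\frac m2\|z\|^2+\frac1{M-m}\min_v\Big\{f(v)+\frac12\|v-(M-m)z\|^2\Big\}.$$

The second term is convex with $(M-m)$-Lipschitz gradient, and

$$\nabla\psi(z)=Mz-\operatorname{prox}_f((M-m)z).$$

Since $(M-m)z(t)=P_\theta+Q_\theta$ and $\operatorname{prox}_f(P_\theta+Q_\theta)=Q_\theta$, we get $\nabla\psi(z(t))=p(t)$ for $t\ge t_0$. Letting $t\to\infty$ gives $\nabla\psi(0)=0$. Now define $\Theta\in\mathcal P(m,M)$ by

$$\Theta^*(\xi)=\psi(z(t_0)+\xi)-\psi(z(t_0))-\langle p(t_0),\xi\rangle,$$

and put $\xi^\dagger=-z(t_0)$ and $x^\dagger=-p(t_0)=\nabla\Theta^*(\xi^\dagger)$. Both are finite combinations of eigenvectors. By (4.6), the exact-data trajectory starting at $\xi_0=0$ is

$$\xi(t)=\xi^\dagger+z(t_0+t),\qquad x(t)=x^\dagger+p(t_0+t),\qquad t\in\mathbb T.$$

*Step 4: the noise.* For small $\delta$, assumption 4.1 provides an odd index $i$ with $\sigma_i\asymp\delta^{2/(2\nu+1)}$. Let $y^\delta=Ax^\dagger+\delta\sigma_i^{-1/2}A\varphi_i$. The function $f$ is invariant under translations along $\varphi_i$, so that $\nabla\psi(z+\zeta\varphi_i)=\nabla\psi(z)+m\zeta\varphi_i$. This component therefore decouples, and

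$$\|x^\delta(t)-x^\dagger\|^2=\|p(t_0+t)\|^2+\frac{\delta^2}{\sigma_i}\,g_{m\sigma_i}(t)^2,\qquad t\in\mathbb T.$$

The first term is at least $c\sigma_i^{2\nu}$ for $t\le1/\sigma_i$. The second is at least $c\delta^2/\sigma_i$ for $t\ge1/\sigma_i$. This proves (4.4). $\square$

### 4.2. Construction of profiles

The first profile comes from the extremal function of the scalar inequality used in theorem 3.5(ii).

**Lemma 4.3.** *For every $1<\kappa<\infty$ there is a $\nu$-profile with $\nu=1-\frac{(\kappa-1)^2}{8(\kappa+1)(3\kappa-1)}$.*

**Proof.** Normalize $m=1-k$ and $M=1+k$, where $k=\frac{\kappa-1}{\kappa+1}$. Then $\nu=1-\epsilon/2$ with $\epsilon=\frac{k^2}{4(1+2k)}\le\frac1{12}$. Consider first

$$Z(r)=\exp\big((1+\epsilon/2)r-e^r\big).$$

Both $Z$ and $e^{-r}Z$ are Schwartz functions, and (4.1) gives $P=(k-\epsilon e^{-r})Z$ and $Q=(k+\epsilon e^{-r})Z$. With $t=e^\theta$,

$$K(\theta)=t^{1+\epsilon/2}\int_0^\infty u^{1+\epsilon}e^{-(1+t)u}\Big(k-\frac\epsilon{tu}\Big)\Big(k+\frac\epsilon u\Big)du=\frac{\Gamma(1+\epsilon)}{2^\epsilon}\big(K_1+k\epsilon K_2\big)(\theta),$$

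where

$$K_1=\operatorname{sech}^\epsilon\frac\theta2\,\Big(\frac{k^2(1+\epsilon)}4\operatorname{sech}^2\frac\theta2-\epsilon\Big),\qquad K_2=\operatorname{sech}^\epsilon\frac\theta2\,\tanh\frac\theta2.$$

The function $K_1$ is even, and $K_1\le K_1(0)=2k\epsilon+k^2\epsilon/4$. Hence $\mathcal SK_1\ge K_1(0)(\cosh\nu\theta-1)$. Furthermore $|K_2|\le1$ and

$$K_2''=-\frac14K_2\Big(2+3\epsilon-(1+\epsilon)(2+\epsilon)\tanh^2\frac\theta2\Big),$$

so that $|K_2''|\le\frac9{16}<\nu^2$. By (4.3), $|\mathcal SK_2|\le2(\cosh\nu\theta-1)$. Thus (4.2) holds with $c_*=2^{-\epsilon}\Gamma(1+\epsilon)k^2\epsilon/4$.

To obtain compact support, replace $Z$ by $\chi(r/n)Z(r)$, where $\chi\in C_c^\infty(\mathbb R)$ equals one near zero. As $n\to\infty$, the corresponding functions $P$ and $Q$ converge in $H^1(\mathbb R)$. Hence $K$ and $K''=-\int P'(r+\theta)Q'(r)\,dr$ converge uniformly. By (4.3), condition (4.2) persists for large $n$ with $c_*/2$. $\square$

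For large $\kappa$ we spread the profile over almost all of the interval $(-\log M,-\log m)$.

**Lemma 4.4.** *Let $b_0>\pi^2$, and define $\ell>0$ by $\kappa=\ell^6e^\ell$. For all sufficiently large $\kappa$ there is a $\nu$-profile with $\nu=\frac12+b_0/\ell^2$.*

**Proof.** Choose a non-negative log-concave $\chi\in C_c^\infty(-\frac12,\frac12)$ with $\|\chi\|_{L^2}=1$ and $\Lambda:=\|\chi'\|_{L^2}^2<b_0$. Such a function is obtained by slightly compressing $\cos(\pi r)\mathbf 1_{|r|<1/2}$, convolving with a narrow standard mollifier and normalizing, since convolution preserves log-concavity.

The autocorrelation $R(\theta)=\int\chi(r+\theta)\chi(r)\,dr$ is smooth, even and log-concave. It satisfies $0\le R\le R(0)=1$ and $|R''|\le-R''(0)=\Lambda$.

Normalize $M=1/m=\ell^3e^{\ell/2}$, and put

$$b=b_0/\ell^2,\qquad E(r)=\ell^{-1/2}\chi(r/\ell),\qquad W=bE-E',\qquad Z=e^{r/2}E.$$

Then $\Pi=e^{-r/2}W$. Expanding (4.1), we find that $G(\theta):=\ell^2M^{-1}e^{-\nu\theta}K(\theta)$ equals $G_0+G_1$, where

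$$G_0(\theta)=e^{-(1+b)\theta}\big(b_0R(\theta/\ell)-\ell R'(\theta/\ell)\big),$$

$$G_1(\theta)=\frac{\ell^2e^{-b\theta}}M\int_{\mathbb R}\Big[mE(r+\theta)W(r)-e^{-(r+\theta)}W(r+\theta)W(r)-e^rE(r+\theta)E(r)\Big]dr.$$

The integrand vanishes unless $|r|\le\ell/2$ and $|r+\theta|\le\ell/2$. The $L^2$ norms of $E$, $W$ and their first two derivatives are bounded. Hence $G_1$, $G_1'$ and $G_1''$ are $O(1/\ell)$, uniformly on $\mathbb R$. It follows that $G\to(b_0+\Lambda\theta)e^{-\theta}$ in $C^2_{\rm loc}(\mathbb R)$ as $\ell\to\infty$.

Now consider

$$\Phi(\theta):=\ell^2M^{-1}e^{-\nu\theta}\mathcal SK(\theta)=\alpha_0+\alpha_1e^{-2\nu\theta}-G(\theta).$$

The coefficients are determined by $\Phi(0)=\Phi'(0)=0$, so that $\alpha_0\to\Lambda>0$ and $\alpha_1\to b_0-\Lambda>0$. Therefore

$$\Phi\to\Lambda\big(1-(1+\theta)e^{-\theta}\big)\quad\text{in }C^2_{\rm loc}(\mathbb R).\tag{4.10}$$

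This limit is positive for $\theta\ne0$ and has second derivative $\Lambda$ at zero.

To control large $|\theta|$, fix $\theta_1>b_0/\Lambda$ such that $(b_0+\Lambda\theta)e^{-\theta}\le\Lambda/2$ for $\theta\ge\theta_1$. The bounds on $R$ and $R''$ give $G_0\le\Lambda/2$ on $[\theta_1,\infty)$. For large $\ell$ we also have $G_0(-\theta_1)<0$, that is, $\ell(R'/R)(-\theta_1/\ell)>b_0$. Since $R'/R$ is non-increasing where $R>0$, it follows that $G_0\le0$ on $(-\infty,-\theta_1]$. Thus $\Phi\ge\Lambda/4$ for $|\theta|\ge\theta_1$ and large $\ell$.

Together with (4.10) and $\Phi(0)=\Phi'(0)=0$, this shows that, for large $\ell$, $\Phi''(0)>0$ and $\Phi>0$ away from zero. The quotient $\Phi(\theta)/(1-e^{-\nu\theta})^2$ then extends to a positive continuous function on $\mathbb R$. As $G$ has compact support, its limits at $+\infty$ and $-\infty$ are $\alpha_0$ and $\alpha_1$. So it has a positive lower bound. This is (4.2), because $(1-e^{-\nu\theta})^2=2e^{-\nu\theta}(\cosh\nu\theta-1)$. $\square$

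### 4.3. The qualification

For given $A,h,m,M,\tau_1,\tau_2$, define $\nu_*$ as the supremum of those $\nu\ge1/2$ with the following property: for every $\Theta\in\mathcal P(m,M)$, and all $\xi_0$ and $x^\dagger$ satisfying (1.3), the method (2.1), (2.2) has error $O(\delta^{2\nu/(2\nu+1)})$ uniformly in the data.

**Theorem 4.5.** *Let assumption 4.1 hold, and let $0\le hM\|A\|^2\le1$.*

(a) *For $1<\kappa<\infty$ the bounds (1.4) hold. In particular $\frac12<\nu_*<1$.*

(b) *The asymptotic relations (1.5) hold, uniformly in $A$ and $h$.*

(c) *For the class $\mathcal P(0,M)$ one has $\nu_*=\frac12$.*

*The upper bounds on $\nu_*$ remain valid for every stopping rule. They are realized by problems which satisfy (1.3) for all $\nu>0$ and on which Tikhonov regularization with the same penalty has error $O(\delta^{2/3})$.*

**Proof.** The lower bounds are contained in theorem 3.5. In proposition 4.2, the element $\xi^\dagger-\xi_0$ is a finite combination of eigenvectors of $B$ with positive eigenvalues, so (1.3) holds for every exponent. By (4.4), the existence of a $\nu$-profile therefore implies $\nu_*\le\nu$, whatever the stopping rule. The statement on Tikhonov regularization follows from (2.5).

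Lemma 4.3 now gives (a). Both sides of (1.4) equal $1-(\kappa-1)^2/32+O((\kappa-1)^3)$, which gives the first relation in (1.5). The second follows from theorem 3.5(iii) and lemma 4.4, since $\ell\sim\log\kappa$ and $b_0>\pi^2$ is arbitrary. Finally, (c) follows from $\mathcal P(m,M)\subset\mathcal P(0,M)$ by letting $m\to0$. $\square$

**Remark 4.6.** The loss of the rate $\delta^{2/3}$ is caused by the nonlinearity of $\nabla\Theta^*$. If $\Theta^*(\xi)=\frac12\langle H\xi,\xi\rangle$ with $m\le H\le M$, then replacing $A$ by $AH^{1/2}$ reduces (1.2) to Showalter's method and preserves (1.3) for $\nu=1$.

## 5. An example with the $L^2$–$L^1$ penalty

We finally take a fixed penalty from [21], namely

$$\mathcal X=L^2(0,3),\qquad\Theta(x)=\tfrac12\|x\|_{L^2}^2+\|x\|_{L^1}.$$

It belongs to $\mathcal P(0,1)$, and $\nabla\Theta^*(\xi)=\operatorname{sign}(\xi)(|\xi|-1)_+$ pointwise. In the example, the initial guess is non-zero on an interval where the solution vanishes. Removing this error excites arbitrarily slow modes.

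**Theorem 5.1.** *For this penalty there are a compact operator $A:\mathcal X\to\ell^2$ with $\|A\|^2=2$, an initial value $\xi_0$ and a solution $x^\dagger$ with the following properties. Condition (1.3) holds for every $\nu>0$, and Tikhonov regularization has error $O(\delta^{2/3})$. For each $0\le h\le\frac12$ and all small $\delta$, however,*

$$\sup_{\|y^\delta-Ax^\dagger\|\le\delta}\ \inf_{t\ge0}\|x^\delta(t)-x^\dagger\|\ge\frac{c\sqrt\delta}{|\log\delta|}.$$

**Proof.** Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$. Let $\varphi_0=\mathbf 1_{(0,1)}$, and let $\varphi_1,\varphi_2,\dots$ be the Rademacher functions on $(0,1)$, extended by zero. Let $v$ be the normalization of $\sum_{j\text{ odd}}j^{-1}e_j$, and put $a_\pm=(e_0\pm v)/\sqrt2$. Define $A$ through

$$A^*\mu=\sum_{j\ge0}2^{-j}\mu_j\varphi_j+\langle a_+,\mu\rangle\mathbf 1_{(1,2)}+\langle a_-,\mu\rangle\mathbf 1_{(2,3)}.$$

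With $\Sigma=\operatorname{diag}(4^{-j})$ we have $AA^*=\Sigma+e_0\otimes e_0+v\otimes v$. Hence $A$ is compact, $AA^*e_0=2e_0$ and $\|A\|^2=2$. Put

$$x^\dagger=2\varphi_0,\qquad\xi^\dagger=3\varphi_0+\tfrac12\mathbf 1_{(1,2)}\in\partial\Theta(x^\dagger),\qquad\xi_0=\xi^\dagger+A^*e_0.$$

Then $\xi^\dagger-\xi_0$ is an eigenvector of $B$ with eigenvalue $2$, so (1.3) holds for all $\nu$. Since $A\varphi_0=e_0$, for $\nu=1$ we may take $w=-\varphi_0$. As $D_{\xi^\dagger}\Theta(x^\dagger+\alpha\varphi_0,x^\dagger)=\alpha^2/2$, estimate (2.5) gives the Tikhonov rate.

For exact data put $\mu=\lambda+e_0$, so that $\xi=\xi^\dagger+A^*\mu$. Lemma 2.1(d) gives $\|\mu(t)\|\le1$ on $\mathbb T$. Thus $|A^*\mu|\le2/\sqrt3$ on $(0,1)$, and $|A^*\mu|\le1$ elsewhere. The thresholding formula yields, for $t\in\mathbb T$,

$$x(t)-x^\dagger=\sum_{j\ge0}2^{-j}\mu_j(t)\varphi_j+b(t)\mathbf 1_{(1,2)},\qquad b(t)=\big(\langle a_+,\mu(t)\rangle-\tfrac12\big)_+.$$

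Consequently

$$\mu'(t)=-\Sigma\mu(\underline t)-b(\underline t)\,a_+,\qquad\mu(0)=e_0.$$

The function $b$ is continuous and non-negative, with $b(0)>0$. For odd $j$, variation of constants shows that $\mu_j(t)<0$ at all positive $t\in\mathbb T$, and that

$$|\mu_j(t)|\ge c\,j^{-1}\exp(-2\cdot4^{-j}t),\qquad t\in\mathbb T,\ t\ge1.$$

For $t\ge1$ choose an odd $j$ with $t\le4^j<16t$. For $t\le1$ use compactness and $x(t)\ne x^\dagger$. In this way we obtain

$$\|x(t)-x^\dagger\|\ge\frac c{\sqrt{1+t}\,\log(2+t)},\qquad t\in\mathbb T.\tag{5.1}$$

Now choose an even $i\ge2$ with $4^{-i}\asymp\delta$, and let $y^\delta=Ax^\dagger+\delta e_i$. We have $\mu_i\equiv0$ and $e_i\perp a_\pm$. For small $\delta$, also $2^i\delta<\frac12$, so a perturbation of this size keeps $\xi$ above the threshold $1$ on $(0,1)$. Substitution in (2.1) then shows that

$$x^\delta(t)=x(t)+2^i\delta\,g_{4^{-i}}(t)\,\varphi_i,\qquad t\in\mathbb T.$$

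The added term is orthogonal to $x(t)-x^\dagger$, and its norm is at least $c\sqrt\delta$ for $t\ge1/\delta$. For $t\le1/\delta$ the assertion follows from (5.1). $\square$

By theorem 3.5(i), the discrepancy principle attains $O(\sqrt\delta)$ in this example. The lower bound is therefore sharp up to the logarithm.
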